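# Resolution limits of log-density estimation in linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density $p$ is estimated from $n$ observations with density $Kp$, where $K$ is a convolution on the torus or the Radon transform of idealized positron emission tomography (PET). The derivatives of $\log p$ up to an integer order $r$ are bounded by a number $\beta$ that grows with $n$. Thus $p$ may have dark regions, and peaks or filaments of width $\beta^{-1/2}$. We determine the minimax Kullback–Leibler risk up to logarithmic factors, for $\beta$ ranging from a multiple of $\log n$ to the point where consistency is lost. This is done for PET when $\log p$ is smooth on the plane and maximal in the disc, and for noise densities bounded above and below that have order $s\ge1$ on the circle or $s\ge5/2$ in higher dimensions. For super smooth noise the risk is determined up to constants. A convex maximum entropy estimator attains these rates without knowledge of $r$ or $\beta$. For $r\ge3$ it recovers features too narrow for every linear estimator. In PET the resolution limit is $n^{-\min(r/6,1)}$ up to logarithms, while linear estimators cannot pass $n^{-1/3}$.

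*Key words and phrases.* Deconvolution, PET, indirect likelihood, maximum entropy, super-resolution, minimax risk.

## 1. Introduction

Let $X$ have an unknown density $p$ on a set $\mathscr B$ of dimension $d$. The data $Y_1,\dots,Y_n$ are independent with density $Kp$, where $K$ is a known smoothing operator. We ask how fine a structure in $p$ can be recovered, and whether modelling $\log p$ helps to recover it.

Koo and Chung (1998; [KC] hereafter) carried the exponential family method of Barron and Sheu (1991) over to this problem. For an operator of order $s$ and a log-density of smoothness $r$ they obtained the rate $n^{-2r/(2r+2s+d)}$. In their PET experiment, 14 parameters separated three narrow peaks for which an orthogonal series needed about 65. Their theorems do not explain this advantage. They concern densities bounded away from zero and infinity, for which the orthogonal series has the same rate and is positive with probability tending to one. The wavelet estimators of Antoniadis and Bigot (2006) and Bigot and Van Bellegem (2009) adapt to Besov smoothness, but $\log p$ is again kept in a fixed ball.

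Maximum entropy is known to super-resolve nearly black objects; see Donoho, Johnstone, Hoch and Stern (1992) and Gamboa and Gassiat (1996). That theory, like the later one of Candès and Fernandez-Granda (2014), is concerned mainly with sparse vectors and singular measures. Pointwise estimation near the zeros of a smooth density was studied by Patschkowski and Rohde (2016) and Ray and Schmidt-Hieber (2016), with matching bounds for direct observations.

Here $\log p$ remains smooth, but the bound $\beta$ on its derivatives, which we call the *contrast*, may grow. For example, if $U$ is smooth and has 0 as a regular value, then $p\propto\exp(-\beta U^2)$ is a filament of width $\beta^{-1/2}$ along $\{U=0\}$. For $r\ge2$ we define the *resolution limit* as the width $\beta^{-1/2}$ at which uniformly consistent estimation becomes impossible. Under the conditions of Section 4, and up to logarithmic factors in the first three rows, it is as follows.

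| Problem | Resolution limit | Linear estimators cannot pass |
|---|---|---|
| PET | $n^{-\min\{r/6,\,1\}}$ | $n^{-1/3}$ |
| Deconvolution, $d=1$, $1\le s\le 5/2$ | $n^{-\min\{r/(4s+2),\,1/(2s-1)\}}$ | $n^{-1/(2s+1)}$ |
| Deconvolution, $s\ge5/2$ | $n^{-\min\{r/(4s+2d),\,1/4\}}$ | $n^{-1/(2s+d)}$ |
| Wrapped normal noise | $(\log n)^{-r/4}$ | $(\log n)^{-1/2}$ |

We also find the minimax risk above these limits. When $r>s+d/2$, the rate of [KC] already fails at contrast of order $\log n$, where it is replaced by $n^{-1/2+o(1)}$.

The estimator is assembled from known parts. They are the indirect likelihood of [KC], the wavelet–vaguelette decomposition (WVD) of Donoho (1995), used for PET by Cavalier and Koo (2002), and an $\ell_1$ penalty with data-driven weights, as in Ivanoff, Picard and Rivoirard (2016). Its basic inequality is that of Dudík, Phillips and Schapire (2007). The easier upper bounds resemble the source-condition arguments of Eggermont (1993) and Engl and Landl (1993). The new steps are a regularity estimate for truncated log-densities and the lower bounds. One of these shows that in PET a bright structure can hide the width of a distant faint one.

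Section 2 gives the WVD and Section 3 defines the estimator. Section 4 states the minimax rates. Section 5 treats super smooth noise and linear estimators. All proofs are in Section 6.

## 2. WVD for deconvolution and PET

Write $L=\log n$. Throughout, $n$ is sufficiently large, and $c,C,A$ are positive constants depending only on $K$ and $r$. Densities on $\mathscr B$ are with respect to Lebesgue measure.

Let $\phi^0$ and $\phi^1$ be the Meyer scaling function and wavelet [Meyer (1992)]. They are real Schwartz functions whose Fourier transforms are supported in $\{|\xi|\le4\pi/3\}$ and $\{2\pi/3\le|\xi|\le8\pi/3\}$, respectively. For $\epsilon\in\{0,1\}^d$ let $\phi^\epsilon(x)=\prod_i\phi^{\epsilon_i}(x_i)$. For $I=(\epsilon,j,m)$ with $\epsilon\ne0$, $j\ge0$ and $m\in\mathbb Z^d$, put
$$\phi_I(x)=\phi^\epsilon(2^jx-m),\qquad g_I=2^{jd}\int g\,\phi_I .$$
In each model we construct bounded functions $\psi_I$ with
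$$E\{\psi_I(Y)\mid X=x\}=\phi_I(x).\tag{1}$$

### 2.1. Circular deconvolution

Here $\mathscr B=(\mathbb R/\mathbb Z)^d$, and $Y$ is $X$ plus an independent error. The error density $k$ is bounded and has nonzero Fourier coefficients $\lambda_\nu$. We periodize $\phi_I$ and take $m\in\{0,\dots,2^j-1\}^d$. The constant 1 and the functions $2^{jd/2}\phi_I$ then form an orthonormal basis.

The Fourier coefficients of $\phi_I$ are $O(2^{-jd})$ and vanish unless $\max_i|\nu_i|\le2^{j+1}$. Dividing them by $\bar\lambda_\nu$ defines $\psi_I$. If $\Lambda_j$ is the maximum of $|\lambda_\nu|^{-1}$ over this range, then, since $Kp\le\|k\|_\infty$,
$$\|\psi_I\|_\infty\le C\Lambda_j,\qquad E\psi_I^2(Y)\le C\Lambda_j^22^{-jd}.\tag{2}$$
Set $B_j=2^{jd/2}\Lambda_j$ and $N_n=n^{1/d}$.

### 2.2. PET

We use the model of Johnstone and Silverman (1990). The set $\mathscr B$ is the closed unit disc and $Y=(\Omega,X\cdot e_\Omega)$. Here $e_\omega=(\cos\omega,\sin\omega)$, and $\Omega$ is uniform on $[0,\pi)$ and independent of $X$. With respect to $\pi^{-1}d\omega\,dt$, the density $Kp(\omega,t)$ is the integral of $p$ along the line $x\cdot e_\omega=t$.

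After the indices $(0,0,m)$ are added, the $2^j\phi_I$ form an orthonormal basis of $L_2(\mathbb R^2)$. Define
$$\psi^\epsilon(\omega,t)=\frac1{4\pi}\int|v|\,\widehat{\phi^\epsilon}(ve_\omega)e^{ivt}\,dv,\qquad\psi_I(\omega,t)=\psi^\epsilon(\omega,2^jt-m\cdot e_\omega).$$
Fourier inversion in polar coordinates gives (1). One integration by parts gives $|\psi^\epsilon(\omega,t)|\le C/(1+|t|)$. Hence
$$\|\psi_I\|_\infty\le C,\qquad E\{\psi_I^2(Y)\mid X=x\}\le\frac C{1+|2^jx-m|}.\tag{3}$$
Set $B_j=2^{3j/2}$ and $N_n=n$.

## 3. Log-density estimation based on WVD

Let $\mathscr J_n$ consist of the indices with $2^j\le N_n$ and, for PET, $|m|\le4n$. It has at most $n^3$ elements. Consider the densities
$$p_\theta=\exp\Big\{\sum_{\mathscr J_n}\theta_I\phi_I-c_n(\theta)\Big\}\quad\text{on }\mathscr B,$$
where $c_n(\theta)$ is the normalizing constant. Let $\bar\psi_I$ and $\hat v_I$ be the sample means of $\psi_I(Y_i)$ and $\psi_I^2(Y_i)$, and put
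$$\tau_I=5(\hat v_IL/n)^{1/2}+16\|\psi_I\|_\infty L/n .$$
Let $\hat\theta$ maximize the penalized indirect likelihood
$$\sum_{\mathscr J_n}\theta_I\bar\psi_I-c_n(\theta)-\sum_{\mathscr J_n}\tau_I|\theta_I|,\tag{4}$$
with $\hat\theta=0$ if there is no maximizer. The estimator is
$$\hat p_n=(1-n^{-1})\,p_{\hat\theta}+(n|\mathscr B|)^{-1}.$$

The function (4) is concave. By convex duality, a maximizer gives the density of largest entropy subject to $|\int p\phi_I-\bar\psi_I|\le\tau_I$ for all $I\in\mathscr J_n$. The small uniform component controls the loss on an exceptional event.

## 4. Asymptotic results

**Smoothness class.** For an integer $r\ge1$ and $\beta\ge1$, let $\mathscr F(r,\beta)$ consist of the densities $p=e^{-V}/\int_{\mathscr B}e^{-V}$ for which $V$ is $C^r$ on the torus or the plane,
$$\|V\|_{(r)}:=\max_{1\le|\alpha|\le r}\|\partial^\alpha V\|_\infty\le\beta,$$
and $V$ attains its infimum at a point of $\mathscr B$. The last requirement is automatic on the torus. In PET it excludes layers of width $1/\beta$ pressed against the detector ring.

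With $D(p\|\tilde p)=\int p\log(p/\tilde p)$, the minimax risk is
$$R_n(r,\beta)=\inf_{\tilde p}\ \sup_{p\in\mathscr F(r,\beta)}E\,D(p\|\tilde p),$$
where the infimum is over all density estimators.

**Ill-posedness.** We use one of two conditions.

**(A1)** Either $K$ is the PET operator, in which case $d=2$ and $s=1/2$; or $K$ is a convolution with $c\le k\le C$ and $|\lambda_\nu|\asymp(1+|\nu|)^{-s}$, where $s\ge1$ if $d=1$ and $s\ge5/2$ if $d\ge2$.

**(A2)** $K$ is a convolution with $c\le k\le C$ and $c\exp(-C|\nu|^\gamma)\le|\lambda_\nu|\le C\exp(-c|\nu|^\gamma)$ for some $\gamma>0$.

On the circle, wrapped exponential and Laplace errors satisfy (A1). Wrapped normal and Cauchy errors satisfy (A2).

**The rate.** Under (A1) put $a=s+d/2$, so that $B_j\le C2^{ja}$. Let
$$\kappa=\min\{1,(2s-1)/4\}\ \text{ for deconvolution},\qquad\kappa=1/4\ \text{ for PET},$$
and
$$\rho_n=\begin{cases}(\beta^{2a/r}/n)^{r/(r+a)},&r\le a,\\[2pt] \beta^{\max(a/r,\,\kappa)}\,n^{-1/2},&r>a,\end{cases}\qquad b=\min\Big\{\frac r{2a},\frac1{2\kappa}\Big\}.$$
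Then $b\le2$ and $\rho_n\ge n^{-1/2}$. Moreover $\rho_n\le1$ exactly when $\beta\le n^b$.

**Theorem 1.** *Under* (A1), *for $1\le\beta\le n^b$,*
$$\sup_{p\in\mathscr F(r,\beta)}E\,D(p\|\hat p_n)\le C\rho_n(\log n)^3 .$$

**Theorem 2.** *Under* (A1) *there is a constant $A$ such that:*

(i) *if $A\log n\le\beta\le n^b$, then $R_n(r,\beta)\ge c\rho_n/\log n$;*

(ii) *if $\beta\ge n^b(\log n)^2$, then $R_n(r,\beta)\ge c$.*

**Remark 1.** In the range of Theorem 2(i), the PET risk is, up to logarithms, $\beta^{3/(2r)}n^{-1/2}$ for $2\le r\le6$ and $\beta^{1/4}n^{-1/2}$ for $r\ge6$. In general the exponent $a/r$ comes from ripples in a dark region. The exponent $\kappa$ comes from the width of one faint peak or filament. The limit $n^{-1/4}$ for $s\ge5/2$ has the same origin as the rate of Chen (1995) for mixtures: the data respond to a width only through its square.

**Remark 2.** When $r>a$, the proof bounds the log-likelihood ratio pointwise, and bounds the penalty for every law of $X$. So for any true density $p'\le n^{10}$, possibly discontinuous or vanishing, and any $1\le\beta\le n^b$,
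$$E\,D(p'\|\hat p_n)\le\inf_{p\in\mathscr F(r,\beta)}D(p'\|p)+C\rho_nL^3 .$$

**Remark 3.** For bounded $\beta$ and $r>a$, Theorem 1 gives a slower rate than that of [KC]. We do not describe the transition between bounded $\beta$ and $A\log n$. The powers of $\log n$ have not been optimized.

## 5. More results on resolution

### 5.1. Super smooth noise

**Theorem 3.** *Under* (A2), *for $1\le\beta\le(\log n)^{r/\gamma}$,*
$$R_n(r,\beta)\asymp\beta^2(\log n)^{-2r/\gamma},$$
*and $\hat p_n$ attains this order.*

### 5.2. Linear estimators

An estimator is *linear* if $\tilde p(x)=n^{-1}\sum_iT(x,Y_i)$ for a measurable function $T$, which may depend on $n$, $r$ and $\beta$. Kernel estimators, tapered orthogonal series and filtered backprojection are linear when their tuning is deterministic. Since they may be negative, we use $L_1$ loss.

**Theorem 4.** *There is a constant $A$ such that, if* (A1) *holds and $\beta\ge An^{1/a}$, or* (A2) *holds and $\beta\ge A(\log n)^{2/\gamma}$, then every linear estimator satisfies*
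$$\sup_{p\in\mathscr F(r,\beta)}E\|\tilde p-p\|_1\ge c .$$

Since $a>2\kappa$, we have $1/a<b$ whenever $r\ge3$. Pinsker's inequality then gives the following.

**Corollary.** *Let $r\ge3$. Suppose that* (A1) *holds and $\beta=n^t$ with $1/a<t<b$, or that* (A2) *holds and $\beta=(\log n)^t$ with $2/\gamma<t<r/\gamma$. Then $\hat p_n$ is uniformly $L_1$-consistent over $\mathscr F(r,\beta)$, and no sequence of linear estimators is.*

**Remark 4.** If $s\ge5/2$ and $r>a$, the proof of Theorem 1 uses only the levels $2^j\le n^{1/(2r)}$. The theorem therefore remains true if all higher frequencies are discarded from the data, although peaks of width nearly $n^{-1/4}$ are recovered. Here, and under (A2), the estimator extrapolates beyond the observed band. When $\kappa<1$ the proof uses high frequencies too, and we do not claim an advantage over other nonlinear methods.

## 6. Proof of asymptotic results

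### 6.1. Technical lemmas

Put $v_I=E\psi_I^2(Y)$ and $t_I=(v_IL/n)^{1/2}+\|\psi_I\|_\infty L/n$.

**Lemma 1.** *For every bounded density $p$ and every $\theta$,*
$$E\,D(p\|\hat p_n)\le D(p\|p_\theta)+C\sum t_I|\theta_I|+n^{-1}\{2+\log(n|\mathscr B|\,\|p\|_\infty)\}.$$

*Proof.* Let $\xi_I=\bar\psi_I-\int p\phi_I$. Apply Bernstein's inequality to $\psi_I$ and $\psi_I^2$. Outside an event of probability at most $4n^{-5}|\mathscr J_n|\le1/n$, we have for all $I$
$$|\xi_I|\le(10v_IL/n)^{1/2}+\tfrac{10}3\|\psi_I\|_\infty L/n,\qquad|\hat v_I-v_I|\le\tfrac12v_I+7\|\psi_I\|_\infty^2L/n .$$
These imply $|\xi_I|<\tau_I\le Ct_I$. The function (4) equals
$$\int p\log p-D(p\|p_\theta)+\sum(\xi_I\theta_I-\tau_I|\theta_I|).$$
It therefore has a maximizer, and $D(p\|p_{\hat\theta})\le D(p\|p_\theta)+2\sum\tau_I|\theta_I|$. Also $D(p\|\hat p_n)\le D(p\|p_{\hat\theta})+2/n$. On the exceptional event use $\hat p_n\ge(n|\mathscr B|)^{-1}$. □

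Let $\Delta_h^r$ denote the $r$th forward difference with step $h$. Define $\Gamma(g,h)$ as the supremum, over lines parallel to a coordinate axis, of $\int|\Delta_h^rg|$. Both the difference and the integral are taken along the line, over one period on the torus.

**Lemma 2.** *Let $g$ be $C^r$, with support in $\{|x|\le2\}$ for PET. Let $1\le N\le N_n$. For $I\in\mathscr J_n$ set $\theta_I=g_I$ if $2^j\le N$, and $\theta_I=0$ otherwise.*

(i) *Up to an additive constant, $\sum\theta_I\phi_I$ differs from $g$ on $\mathscr B$ by at most*
$$\varepsilon=C\{N^{-r}\max_i\|\partial_i^rg\|_\infty+n^{-3}\|g\|_\infty\}.$$

(ii) *For every law of $X$ on $\mathscr B$,*
$$\sum t_I|\theta_I|\le CLn^{-1/2}\Big\{\|g\|_\infty+\sum_{2^j\le N}B_j\,\Gamma(g,2^{-j-1})\Big\}.$$

*Proof.* The function $e^{-i\xi/2}-1$ has no zero on the support of $\widehat{\phi^1}$. Hence $\phi^1=\Delta^r_{-1/2}\tilde\phi$ for a Schwartz function $\tilde\phi$. If, say, $\epsilon_1=1$, then with differences in $x_1$,
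$$g_I=2^{jd}\int_{\mathbb R^d}\Delta^r_{2^{-j-1}}g(x)\,\tilde\phi(2^jx_1-m_1)\prod_{i>1}\phi^{\epsilon_i}(2^jx_i-m_i)\,dx.\tag{5}$$
Thus $|g_I|\le C2^{-jr}\|\partial_1^rg\|_\infty$. Since $\sum_m|\phi_I|\le C$, the levels $2^j>N$ contribute the first term of $\varepsilon$. For PET, if $2^j\le n$ and $|m|>4n$, then $|2^jx-m|\ge|m|/2$ on the support of $g$. By rapid decay, these omitted coefficients have absolute sum at most $Cn^{-3}\|g\|_\infty$. This proves (i).

For (ii), fix $j$ and $\epsilon\neq0$, and write $\Gamma=\Gamma(g,2^{-j-1})$. By (5), $\sum_m|g_I|\le C2^{jd}\Gamma$. For deconvolution, (2) and $2^{jd}\le n$ give $t_I\le CLn^{-1/2}\Lambda_j2^{-jd/2}$, which suffices.

For PET with $\epsilon_1=1$, (5) also gives $\sum_{m_1}|g_I|\le C2^j\Gamma$ for each $m_2$. By (3),
$$\sum_{|m|\le4n}|g_I|v_I\le C2^j\Gamma\ E\sum_{|m_2|\le4n}\frac1{1+|2^jX_2-m_2|}\le CL2^j\Gamma .$$
The Cauchy–Schwarz inequality yields $\sum|g_I|v_I^{1/2}\le CL^{1/2}2^{3j/2}\Gamma$. The second term of $t_I$ contributes at most $C4^j\Gamma L/n\le CLn^{-1/2}2^{3j/2}\Gamma$. The case $\epsilon_2=1$ is symmetric. Finally, the indices with $\epsilon=0$ contribute at most $CLn^{-1/2}\|g\|_\infty$. □

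Let $p^g$ be the density on $\mathscr B$ proportional to $e^g$. Lemma 2(i) and Hoeffding's lemma give
$$\log(p^g/p_\theta)\le2\varepsilon,\qquad D(p^g\|p_\theta)\le\varepsilon^2/2.\tag{6}$$

Fix a smooth function $\chi$ with $\chi(t)=t$ for $t\le1$, $1\le\chi(t)\le t$ for $t\ge1$, and $\chi(t)=3/2$ for $t\ge2$. The next lemma says that a nonnegative smooth function can have many wide wells or a few narrow ones, but not many narrow ones. Its first step is in the spirit of Glaeser (1963). Its second uses the classical sublevel set estimate; see Carbery, Christ and Wright (1999).

**Lemma 3.** *Let $1\le a<r$ and $\beta\ge1$. Let $W\ge0$ on $\mathbb R$ satisfy $\|W\|_{(r)}\le\beta$, and put $G=\chi(W)$. Then $\|G^{(r)}\|_\infty\le C\beta^{r/2}$, and for all $y$ and $0<h\le1$,*
$$\int_y^{y+1}|\Delta_h^rG|\le C\Theta h^a,\qquad\Theta=\beta^{a/r}+\beta^{(a-1)/2}.$$

*Proof.* Let $J=[y,y+r+1]$ and $\mu_0=\beta^{1/r}$. For $\mu\ge\mu_0$ define
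$$E_\mu=\{x\in J:\ W(x)\le2,\ |W^{(l)}(x)|>\mu^l\text{ for some }2\le l\le r-1\}.$$
This set is empty if $\mu\ge\beta^{1/2}$ or $r=2$. Note that $|W^{(r)}|\le\mu^r$.

*Step 1: $|G^{(r)}|\le C\mu^r$ on $J\setminus E_\mu$.* Where $W>2$, the function $G$ is locally constant. At any other $x\in J\setminus E_\mu$ we have $|W'(x)|\le6\mu$. Otherwise $u=-3/W'(x)$ would satisfy $|u|\mu<1/2$, and Taylor's formula would give
$$W(x+u)\le2-3+\sum_{l\ge2}2^{-l}/l!<0 .$$
The claim follows from the chain rule. Taking $\mu=\beta^{1/2}$ proves the first assertion of the lemma.

*Step 2: $E_\mu$ is covered by at most $C\Theta\mu^{1-a}$ intervals of length $C/\mu$.* We may assume $r\ge3$ and $\mu\le\beta^{1/2}$. Put $M(\mu)=(\beta/\mu^2)^{1/(r-2)}\ge1$.

Fix $l$ and cut $J$ into pieces of length at most $\{\mu^l/(4\beta)\}^{1/(r-l)}$. Since $\beta/\mu^r\le1$, the number of pieces needed is at most
$$1+C\mu(\beta/\mu^r)^{1/(r-l)}\le1+C\mu(\beta/\mu^r)^{1/(r-2)}\le CM(\mu).$$
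On each piece, $W^{(l)}$ is within $\mu^l/4$ of a Taylor polynomial $P$ of degree less than $r$. There the set $\{|P|\ge3\mu^l/4\}$ consists of at most $2r$ intervals. They contain every point at which $|W^{(l)}|>\mu^l$, and $|W^{(l)}|\ge\mu^l/2$ throughout them.

On such an interval $W-2$ has at most $l$ zeros, by Rolle's theorem. So $\{W\le2\}$ has at most $l+1$ components there. If one has length $l\delta$ and left endpoint $x$, then
$$\delta^l\mu^l/2\le|\Delta_\delta^lW(x)|\le2^{l+1},$$
whence $\delta\le C/\mu$. Thus $CM(\mu)$ intervals suffice.

Finally, $\mu^{a-1}M(\mu)$ is monotone in $\mu$. It equals $\beta^{a/r}$ at $\mu_0$ and $\beta^{(a-1)/2}$ at $\beta^{1/2}$, so it is at most $\Theta$.

*Step 3.* If $h\mu_0\ge1$, the integral is at most $C\le C\Theta h^a$. Otherwise put $\mu_i=2^i\mu_0$, and let $i_*$ be the first index with $h\mu_{i_*}\ge1$. By Step 2, the points $x$ for which $[x,x+rh]$ meets $E_{\mu_{i_*}}$ have measure at most $C\Theta h^a$. At those points we use $|\Delta_h^rG|\le C$.

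At the remaining points we use $|\Delta_h^rG(x)|\le h^{r-1}\int_x^{x+rh}|G^{(r)}|$. By Steps 1 and 2 they contribute at most
$$Ch^r\Big\{\mu_0^r+\sum_{i=1}^{i_*}\mu_i^r|E_{\mu_{i-1}}|\Big\}\le C\Theta h^r\sum_{i=0}^{i_*}\mu_i^{r-a}\le C\Theta h^a.\qquad□$$

### 6.2. Proof of Theorem 1

Normalize $V$ to have minimum 0. It vanishes at a point of $\mathscr B$ and has gradient at most $C\beta$, so
$$Z:=\int_{\mathscr B}e^{-V}\ge c\beta^{-d}.$$
Since $\beta\le n^2$, the last term in Lemma 1 is $O(L/n)$.

For PET, let $\zeta$ be smooth with values in $[0,1]$, equal to 1 on $\mathscr B$ and to 0 for $|x|\ge2$. For deconvolution let $\zeta=1$. The function $g=-\zeta V$ satisfies $p^g=p$, $\|g\|_\infty+\|g\|_{(r)}\le C\beta$ and $\Gamma(g,h)\le C\beta h^r$. Lemma 2 gives
$$\varepsilon\le C\beta(N^{-r}+n^{-3}),\qquad\sum t_I|\theta_I|\le CL\beta n^{-1/2}\sum_{2^j\le N}B_j2^{-jr}.\tag{7}$$

*Case $r\le a$.* Take $N=(n\beta^2)^{1/(2r+2a)}$, so that $N\le n^{1/(2a)}\le N_n$. Then $\beta^2N^{-2r}=\beta n^{-1/2}N^{a-r}=\rho_n$. Lemma 1 and the second inequality in (6) bound the risk by $CL^2\rho_n$.

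*Case $r>a$, $\kappa=1$.* Take $N=n^{1/(2r)}$. The sum over $j$ in (7) is bounded. Lemma 1 and the first inequality in (6) bound the risk by $CL\beta n^{-1/2}=CL\rho_n$.

*Case $r>a$, $\kappa<1$.* The model is now PET or deconvolution with $d=1$. In both, $a\ge3/2$, $\kappa=(a-1)/2$ and $N_n=n$. We use instead the truncated function
$$g=6L\{3/2-\chi(W)\},\qquad W=\zeta V/(6L)+2(1-\zeta).$$
For PET it vanishes when $|x|\ge2$. On $\mathscr B$, the function $g-9L$ is at least $-V$. It equals $-V$ where $V\le6L$, and it is at most $-6L$ elsewhere. Therefore
$$\log(p/p^g)\le\log(1+|\mathscr B|n^{-6}/Z)\le C/n .$$

We have $W\ge0$ and $\|W\|_{(r)}\le C\beta$. Lemma 3, applied on each line parallel to an axis, gives
$$\|\partial_i^rg\|_\infty\le CL\beta^{r/2},\qquad\Gamma(g,h)\le CLn^{1/2}\rho_nh^a .$$
Apply Lemma 2 with $N=n$. There are $O(L)$ levels, so $\sum t_I|\theta_I|\le CL^3\rho_n$. Since $\kappa\ge1/4$, we have $\beta^{1/2}/n\le\rho_n^2\le1$, and hence $\varepsilon\le CL\rho_n$. Lemma 1 and the first inequality in (6) finish the proof. □

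### 6.3. Proof of Theorem 2

Let $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. For densities, $H^2\le D$. We use Assouad's lemma in the following form [see Tsybakov (2009), Chapter 2].

Let $Q_1,\dots,Q_M$ be disjoint sets. Suppose the restriction of $p_\sigma$ to $Q_m$, for $\sigma\in\{0,1\}^M$, depends only on $\sigma_m$. Suppose also that $H^2(Kp_\sigma,Kp_{\sigma'})\le C/n$ whenever $\sigma$ and $\sigma'$ differ in one coordinate. Then the minimax $H^2$ risk is at least $c$ times the sum over $m$ of the squared Hellinger distances between the two restrictions. The case $M=1$ is Le Cam's two-point bound.

All cutoffs $\zeta_i$ below are fixed smooth functions with values in $[0,1]$.

**Ripples.** Let $\zeta_0=1$ on $Q=[-1/8,1/8]^d$ and $\zeta_0=0$ outside $2Q$. Take a nonzero smooth function supported in $(0,1)^d$, bounded by 1, with vanishing moments up to order $\lceil s\rceil$. For $h\le1/8$, place rescaled copies $u_m$ of it on $M\asymp h^{-d}$ disjoint cubes $Q_m\subset Q$ of side $h$. Then
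$$\|Ku_m\|_2^2\le Ch^{2a}.\tag{8}$$
For PET this follows by scaling. For deconvolution it follows from Parseval's identity and the bound $|\hat u_m(\nu)|\le Ch^d|h\nu|^s(1+h|\nu|)^{-d}$.

For $0<\eta\le1$ and $0<\delta\le1/2$, let
$$p_\sigma\propto\eta^{\zeta_0}\Big(1+\delta\sum\sigma_mu_m\Big).$$
The normalizing constant is of order 1 and does not depend on $\sigma$. The log-density is constant outside $2Q$, and $\|\log p_\sigma\|_{(r)}\le C\{\log(1/\eta)+\delta h^{-r}\}$.

We have $Kp_\sigma\ge c$ on the torus and, in PET, on every line meeting $Q$. By (8), neighbouring hypotheses satisfy $H^2(Kp_\sigma,Kp_{\sigma'})\le C\eta^2\delta^2h^{2a}$. When this is $O(1/n)$, the risk is at least $c\eta\delta^2$.

If $r\le a$, take $\eta=1$, $h=\frac18(n\beta^2)^{-1/(2r+2a)}$ and $\delta=c\beta h^r$. If $r>a$, take $\eta=\beta^{a/r}n^{-1/2}$, $h=\frac18\beta^{-1/r}$ and $\delta=c$. For $AL\le\beta\le n^b$ and $A$ large, all $p_\sigma$ lie in $\mathscr F(r,\beta)$. We obtain
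$$R_n\ge c\rho_n\quad(r\le a),\qquad R_n\ge c\beta^{a/r}n^{-1/2}\quad(r>a).\tag{9}$$

**Preparation for the two-point bounds.** Let $AL\le\beta\le n^3$ and $w=(c_0\beta)^{-1/2}$. We construct $V_0,V_1$ with $\|V_i\|_{(r)}\le C(w^{-2}+L)$. Choose $c_0$ small and then $A$ large, so that this is at most $\beta$ and $13wL^{1/2}\le1/100$.

Write $f_i=e^{-V_i}$, $Z_i=\int_{\mathscr B}f_i$ and $p_i=f_i/Z_i$. In each construction $Z_0\ge cw$. There will also be a set $S$ such that, with $u=(f_1-f_0)1_S$, both $\int u$ and $\int_{\mathscr B\setminus S}|f_1-f_0|$ are $O(n^{-10})$. Then $\|p_1-(f_0+u)/Z_0\|_1=O(n^{-8})$. Since $K$ contracts $L_1$, and $H^2$ is at most the $L_1$ distance,
$$H^2(Kp_0,Kp_1)\le\frac2{Z_0}\int\min\Big\{\frac{(Ku)^2}{Kf_0},|Ku|\Big\}+O(n^{-8}).\tag{10}$$
Since $Z_1/Z_0\to1$, we also have
$$H^2(p_0,p_1)\ge c\int_{\{f_1\ge1.3f_0\}}p_0.\tag{11}$$

**A faint peak in deconvolution.** All functions here depend only on the first coordinate, written $x\in[-1/2,1/2]$. Let $\zeta_1$ be even, equal to 1 on $S=\{|x|\le1/8\}$ and to 0 for $|x|\ge1/4$. Put $\eta=\min\{1,\beta^\kappa(nL)^{-1/2}\}$ and
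$$V_i=w^{-2}(1+i\zeta_1)\sin^2(2\pi x)+\zeta_1\log(1/\eta_i),\qquad i=0,1 .$$
Here $\eta_0=\eta/2$, and $\eta_1$ is chosen so that $\int u=0$. By Laplace's method, $\eta_1/\eta_0\to\sqrt2$.

The peak at $x=1/2$ gives $Z_0\asymp w$. Outside $S$ we have $|f_1-f_0|\le\exp(-w^{-2}/2)\le n^{-10}$. On $\{|x|\le cw\}$ we have $f_1\ge1.3f_0$, so $H^2(p_0,p_1)\ge c\eta$ by (11).

The function $u$ is even, has integral zero, and satisfies $|u|\le\eta e^{-16x^2/w^2}$. Hence $|\hat u(\nu)|\le C\eta\nu^2w^3$ and $\|u\|_2^2\le C\eta^2w$. Splitting the frequencies at $1/w$ gives
$$\|Ku\|_2^2\le C\eta^2\Big\{w^6\sum_{1\le\nu\le1/w}\nu^{4-2s}+w^{2s+1}\Big\}\le C\eta^2w^{2+4\kappa}L .$$
Since $Kf_0\ge cZ_0$, the bound (10) is $O(1/n)$. Therefore
$$R_n\ge c\min\{1,\beta^\kappa(nL)^{-1/2}\}.\tag{12}$$

**A masked filament in PET.** We change the width of a faint vertical filament. A bright cross is placed so that it adds noise on the lines that could reveal the change. Choose cutoffs as follows:

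- $\zeta_1(x_2)$ is supported in $(1/4,1/2)$ and equals 1 on a subinterval;
- $\zeta_2(x_2)$ is 0 for $x_2\le1/8$ and 1 for $x_2\ge1/4$;
- $\zeta_3(x_1)$ is 1 for $|x_1|\le1/8$ and 0 for $|x_1|\ge1/4$;
- $\zeta_4(x)$ is 1 for $|x|\le0.7$ and 0 for $|x|\ge0.8$.

Let $Z_*=w\log(1/w)$ and $\eta^2=\min\{1,Z_*/(nw^2L^{1/2})\}$. Define
$$V_0=\zeta_4\{w^{-2}x_1^2x_2^2+\zeta_2\log(1/\eta)\}+(1-\zeta_4)\log(1/w),$$
$$V_1=V_0+\zeta_3\{w^{-2}x_1^2x_2^2\zeta_1-\tfrac12\log(1+\zeta_1)\}.$$
Both are constant for $|x|\ge0.8$, so both attain their infimum in $\mathscr B$.

We have $f_0\le\exp(-x_1^2x_2^2/w^2)+w$ everywhere, and $f_0\ge1/e$ on $\{-1/2\le x_2\le-2w,\ |x_1x_2|\le w/2\}$. Hence $Z_0\asymp Z_*$.

Take $S=\{|x_1|\le13wL^{1/2},\ 1/4\le x_2\le1/2\}$. On $S$, the function $u$ equals $u_0(x)=\eta U(x_1/w,x_2)$, where
$$U(y,x_2)=(1+\zeta_1)^{1/2}e^{-y^2x_2^2(1+\zeta_1)}-e^{-y^2x_2^2}.$$
This is a Schwartz function. It is even in $y$, and $\int U\,dy=0$. Outside $S$, the integrals of $|f_1-f_0|$ and $|u_0|$, over the plane or along any line, are $O(n^{-10})$. So (10) and (11) apply. Using the set $\{|x_1|\le w/2,\ \zeta_1=1\}$ in (11) gives
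$$H^2(p_0,p_1)\ge c\eta w/Z_0.\tag{13}$$

Put $\ell_\omega=w+\sin\omega$. The properties of $U$ imply $|\hat U(\xi)|\le C\xi_1^2(1+|\xi|)^{-3}$. By the projection slice theorem,
$$\int(Ku_0)^2(\omega,t)\,dt\le C\eta^2w^6\int\frac{v^4\,dv}{(1+|v|\ell_\omega)^6}\le C\eta^2w^6\ell_\omega^{-5}.\tag{14}$$

We claim that on every line meeting $S$,
$$Kf_0(\omega,t)\ge cw/(L^{1/2}\ell_\omega).\tag{15}$$
If $\sin\omega\ge1/100$, this holds because the line crosses the ring $0.8\le|x|\le1$, where $f_0=w$. Otherwise, the points of the line with $|x_2|\le1/8$ satisfy
$$|x_1|\le13wL^{1/2}+\sin\omega\le\min\{1/50,\ 13L^{1/2}\ell_\omega\}.$$
Thus $V_0\le1$ on the segment $|x_2|\le w/(13L^{1/2}\ell_\omega)$, which proves (15).

Combining (10), (14) and (15),
$$H^2(Kp_0,Kp_1)\le\frac{C\eta^2L^{1/2}w^5}{Z_*}\int_0^\pi\ell_\omega^{-4}\,d\omega+O(n^{-8})\le\frac{C\eta^2L^{1/2}w^2}{Z_*}+O(n^{-8})\le\frac Cn .$$
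By (13), for $\beta\le n^2$,
$$R_n\ge c\min\{L^{-1},(nw)^{-1/2}L^{-3/4}\}\ge c\beta^{1/4}n^{-1/2}/L.\tag{16}$$

**Conclusion.** Part (i) follows from (9), (12) and (16).

For (ii), note that $R_n$ is nondecreasing in $\beta$. If $a/r\ge\kappa$, use (9) at $\beta=n^b$. Otherwise $b=1/(2\kappa)$, and for deconvolution we use (12) at $\beta=(nL)^b$.

For PET take $\beta=n^2L$ and $\eta=1$. In $V_0$, replace $x_2^2$ by a fixed smooth positive function that agrees with it on $[1/4,1/2]$. Then $Z_0\asymp w$, while (13) and (14) still hold. For each $\omega$, the function $Ku$ is supported in an interval of length at most $CL^{1/2}\ell_\omega$. The Cauchy–Schwarz inequality gives
$$\int|Ku|\le CL^{1/4}w^3\int_0^\pi\ell_\omega^{-2}\,d\omega+O(n^{-10})\le CL^{1/4}w^2 .$$
So (10) is $O(1/n)$, and (13) gives $R_n\ge c$. □

### 6.4. Proof of Theorem 3

The bounds (7) also hold under (A2). Take $N=cL^{1/\gamma}$, with $c$ so small that $B_j\le n^{1/4}$ whenever $2^j\le N$. Lemma 1 and the second inequality in (6) bound the risk by
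$$C(\beta^2N^{-2r}+\beta Ln^{-1/4})\le C\beta^2L^{-2r/\gamma}.$$

For the lower bound, take an integer $N\ge L^{1/\gamma}$ of order $L^{1/\gamma}$ such that $|\lambda_\nu|^2\le1/n$ for $|\nu|\ge N$. Compare $p_0=1$ with $p_1\propto\exp\{\delta\cos(2\pi Nx_1)\}$, where $\delta=\beta(2\pi N)^{-r}\le1$. Both lie in $\mathscr F(r,\beta)$. The difference $p_1-p_0$ has no frequency below $N$, so $H^2(Kp_0,Kp_1)\le C/n$. Since $H^2(p_0,p_1)\ge c\delta^2$, the two-point bound applies. □

### 6.5. Proof of Theorem 4

We use the principle that a linear rule which works on a class also works on mixtures of its members; compare Donoho, Liu and MacGibbon (1990).

Let $\varepsilon<\infty$ be the maximal $L_1$ risk, and let $\mathcal Tf(x)=\int T(x,\cdot)Kf$. Write $E_0$ for expectation under the uniform density, which belongs to the class. Finite risk there makes $\mathcal T$ well defined on bounded functions. Put $M(x)=E_0|\tilde p(x)-E_0\tilde p(x)|$. Then
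$$\int M\le2\varepsilon,\qquad\|\mathcal Tp-p\|_1\le\varepsilon\quad\text{for }p\in\mathscr F(r,\beta).$$

Suppose that $|v|\le1$, $E_0v(Y)=0$ and $E_0v^2(Y)\le1/n$. The function $z=(1-v^2)^{1/2}+iv$ has modulus 1, and $E_0z\ge1-1/n$. With $\bar T=T-E_0T$, independence gives
$$E_0\Big[\{\tilde p(x)-E_0\tilde p(x)\}\prod_{l=1}^nz(Y_l)\Big]=E_0(\bar Tz)\,(E_0z)^{n-1}.$$
Taking imaginary parts, we obtain
$$|E_0\{T(x,Y)v(Y)\}|\le3M(x).\tag{17}$$

Assume (A1). Take the bumps $u_m$ of (8) with $h=cn^{-1/(2a)}$, and let $w=(c_0\beta)^{-1/2}$. For $y\in Q$, the class contains the peak $p_y\propto\exp\{-w^{-2}U(\cdot-y)\}$. Here $U(x)=\sum_i\sin^2(\pi x_i)$ on the torus and $U(x)=1-e^{-|x|^2}$ for PET.

There is a density $g_w$ with $\int|x|g_w\le Cw$ such that $\|p_y-g_w(\cdot-y)\|_\infty\le1/n$. On the torus, take $g_w\propto e^{-U/w^2}$. For PET, take the same function restricted to $|x|\le1/2$.

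Put $u_m^*=\int p_yu_m(y)\,dy$. Then $\int u_m^*=0$, $|u_m^*|\le2$, and
$$\|\mathcal Tu_m^*-u_m^*\|_1\le\varepsilon\|u_m\|_1,\qquad\|u_m^*-u_m\|_1\le C(w/h+1/n)\|u_m\|_1 .$$
Convolving $u_m$ with $g_w$ does not increase $\|Ku_m\|_2$. Also $K1_{\mathscr B}\ge c$ on the support of $K(g_w*u_m)$. Hence $v=Ku_m^*/(2K1_{\mathscr B})$ satisfies $|v|\le1$, $E_0v=0$ and
$$E_0v^2\le C(h^{2a}+n^{-2})\le1/n,$$
provided the constant in $h$ is small. By (17), $|\mathcal Tu_m^*|\le6|\mathscr B|M$.

Summing over the disjoint cubes gives
$$c\le\sum_m\int_{Q_m}|u_m|\le C(w/h+1/n+\varepsilon)+6|\mathscr B|\int M\le C(w/h+1/n+\varepsilon).$$
Since $w/h\le CA^{-1/2}$, a large $A$ forces $\varepsilon\ge c$.

Under (A2), use the single function $u_1=\cos(2\pi Nx_1)$, with $Q=Q_1=\mathscr B$, $h=1/N$ and $N$ as in the lower bound of Section 6.4. Then $\|Ku_1\|_2^2\le1/n$, and the same argument applies. □

## References

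Antoniadis, A. and Bigot, J. (2006). Poisson inverse problems. *Ann. Statist.* **34** 2132–2158.

Barron, A. R. and Sheu, C.-H. (1991). Approximation of density functions by sequences of exponential families. *Ann. Statist.* **19** 1347–1369.

Bigot, J. and Van Bellegem, S. (2009). Log-density deconvolution by wavelet thresholding. *Scand. J. Statist.* **36** 749–763.

Candès, E. J. and Fernandez-Granda, C. (2014). Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.* **67** 906–956.

Carbery, A., Christ, M. and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* **12** 981–1015.

Cavalier, L. and Koo, J.-Y. (2002). Poisson intensity estimation for tomographic data using a wavelet shrinkage approach. *IEEE Trans. Inform. Theory* **48** 2794–2802.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.* **23** 221–233.

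Donoho, D. L. (1995). Nonlinear solution of linear inverse problems by wavelet–vaguelette decomposition. *Appl. Comput. Harmon. Anal.* **2** 101–126.

Donoho, D. L., Johnstone, I. M., Hoch, J. C. and Stern, A. S. (1992). Maximum entropy and the nearly black object. *J. Roy. Statist. Soc. Ser. B* **54** 41–81.

Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18** 1416–1437.

Dudík, M., Phillips, S. J. and Schapire, R. E. (2007). Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *J. Mach. Learn. Res.* **8** 1217–1260.

Eggermont, P. P. B. (1993). Maximum entropy regularization for Fredholm integral equations of the first kind. *SIAM J. Math. Anal.* **24** 1557–1576.

Engl, H. W. and Landl, G. (1993). Convergence rates for maximum entropy regularization. *SIAM J. Numer. Anal.* **30** 1509–1536.

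Gamboa, F. and Gassiat, E. (1996). Sets of superresolution and the maximum entropy method on the mean. *SIAM J. Math. Anal.* **27** 1129–1152.

Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* **13** 203–210.

Ivanoff, S., Picard, F. and Rivoirard, V. (2016). Adaptive Lasso and group-Lasso for functional Poisson regression. *J. Mach. Learn. Res.* **17**, paper 55.

Johnstone, I. M. and Silverman, B. W. (1990). Speed of estimation in positron emission tomography and related inverse problems. *Ann. Statist.* **18** 251–280.

Koo, J.-Y. and Chung, H.-Y. (1998). Log-density estimation in linear inverse problems. *Ann. Statist.* **26** 335–362.

Meyer, Y. (1992). *Wavelets and Operators.* Cambridge Univ. Press.

Patschkowski, T. and Rohde, A. (2016). Adaptation to lowest density regions with application to support recovery. *Ann. Statist.* **44** 255–287.

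Ray, K. and Schmidt-Hieber, J. (2016). Minimax theory for a class of nonlinear statistical inverse problems. *Inverse Problems* **32** 065003.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.
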